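# EXACT WORST-CASE TAIL ASYMPTOTICS FOR I.I.D. SUMS IN KULLBACK-LEIBLER BALLS AROUND REGULAR LIGHT-TAILED BASELINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the largest probability that the mean of $n$ i.i.d. variables reaches a level $a$ when their common law ranges over a Kullback-Leibler ball. The baseline is light-tailed and steep, and the radius $\eta$ is fixed below the baseline's large deviations rate at $a$. Blanchet, Dolan, and Lam found the logarithmic asymptotics of this non-convex problem when every feasible law has a positive rate. We show that this hypothesis forces the right tail of the baseline to decay at least doubly exponentially. We then find the optimal value up to a factor $1+o(1)$ for five classes of right tails, on both sides of that threshold. Baselines bounded above obey a Bahadur-Rao formula. For the standard Gaussian baseline the value is asymptotic to $2\eta/((a^2-2\eta)n)$, and for exponential tails it has an explicit positive limit.

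## 1 INTRODUCTION

Robust performance analysis guards against model error by reporting the largest value that a performance measure takes over a neighborhood of a baseline model, often a Kullback-Leibler ball. When the model is a random walk, it is natural to require that the increments remain i.i.d. The objective then becomes a polynomial of degree $n$ in the unknown law, and convexity is lost.

The closest earlier work is Blanchet, Dolan, and Lam (2014). Their main theorem identifies the decay exponent of the worst-case probability as the smallest Cramér rate in the feasible set. Results on the logarithmic scale also exist for moment classes (Pandit and Meyn 2006), compact convex families (Lacker 2020) and Rényi neighborhoods (Birrell et al. 2019). For fixed $n$, the i.i.d. constraint has been treated by small-radius expansions (Lam 2016), stochastic approximation (Ghosh and Lam 2019) and convex relaxation (Kharitenko et al. 2025). For a single variable, a Kullback-Leibler ball is known to contain tails much heavier than that of its center (Blanchet, He, and Murthy 2020).

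An exponent leaves two questions open. When it is positive, it determines the probability only up to a factor $e^{o(n)}$, and it does not say whether the rate-minimizing law nearly maximizes the probability. When it is zero, it does not even say whether the probability tends to zero. We shall see that it is zero for Gaussian, Poisson and exponential baselines.

Our contribution is to compute the worst-case probability with relative error $o(1)$ for five classes of right tails, ranging from bounded to exponential. We know of no earlier result of this precision for the problem. We treat half-line events and a ball of fixed radius small enough that the event is rare under each feasible law. Blanchet, Dolan, and Lam (2014) use this setting for their computations, although their logarithmic theorem allows more general events and feasible sets.

The proofs draw on two classical ideas for a fixed law: exponential tilting combined with a local limit theorem (Bahadur and Rao 1960; Stone 1965), and truncation to isolate one large jump (A. V. Nagaev 1969; S. V. Nagaev 1979). Here the law may change with $n$, and the main task is to find how it should divide its entropy between ordinary steps and large jumps.

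Section 2 states the problem and determines when the exponent is positive. Section 3 contains the main result and its proof. Section 4 works out examples.

## 2 PROBLEM FORMULATION

Let $X,X_1,X_2,\ldots$ be i.i.d. and let $S_n=X_1+\cdots+X_n$. We write $P_H$ and $E_H$ when the common law is $H$, and we put
$$\psi_H(\theta)=\log E_He^{\theta X},\qquad I_H(x)=\sup_\theta\{\theta x-\psi_H(\theta)\}.$$
The Kullback-Leibler divergence is $R(H\|G)=E_H\log(dH/dG)$, taken to be infinite unless $H\ll G$.

The baseline $G$ has mean $\mu$ and right endpoint $x_G\le\infty$. We abbreviate $\psi=\psi_G$ and $I=I_G$, and we let $dG_t=e^{tx-\psi(t)}dG$. The following assumptions hold throughout.

- The function $\psi$ is finite near the origin.
- It is steep: each $m\in(\mu,x_G)$ equals $\psi'(t)$ for some $t$ in the interior of its domain.
- The level $a\in(\mu,x_G)$ and the radius $\eta\in(0,I(a))$ are fixed.

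The bound on $\eta$ is natural, since a ball of radius $I(a)$ contains a law with mean $a$. With $A_n=\{S_n\ge na\}$, the problem is to evaluate
$$V_n=\sup_{H\in\mathscr P}P_H(A_n),\qquad \mathscr P=\{H:R(H\|G)\le\eta\}.\tag{1}$$

Define $m_*\in(\mu,a)$ and the positive numbers $\tau,\sigma,\Delta$ by
$$I(m_*)=\eta,\qquad\psi'(\tau)=m_*,\qquad\sigma^2=\psi''(\tau),\qquad\Delta=a-m_*.$$
The right tail of $G$ enters through
$$\Lambda(x)=-\log G[x,\infty),\qquad\gamma=\liminf_{x\to\infty}\frac{\log\Lambda(x)}{x}\in[0,\infty].$$
In particular, $\gamma=\infty$ if $x_G<\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $H$.

Let $\bar I_H=\inf_{x\ge a}I_H(x)$. Theorem 2 of Blanchet, Dolan, and Lam (2014) gives $n^{-1}\log V_n\to-\inf_{\mathscr P}\bar I_H$, under hypotheses that include $\bar I_H>0$ for all $H\in\mathscr P$. Our first result shows how restrictive this is.

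**Theorem 1** If $\gamma>0$, then $\inf_{\mathscr P}\bar I_H>0$. If $\gamma=0$, then $\bar I_H=0$ for some $H\in\mathscr P$.

### 2.1 Proof of Theorem 1

We start with entropy estimates that are used throughout. If $E_Ge^{f}<\infty$, let $G^f$ have density proportional to $e^f$ with respect to $G$. For $R(H\|G)<\infty$, the identity behind the Donsker-Varadhan formula (Dupuis and Ellis 1997) reads
$$0\le R(H\|G^f)=R(H\|G)-E_Hf+\log E_Ge^f.\tag{2}$$
Taking $f(x)=\tau x$ gives
$$0\le R(H\|G_\tau)\le\tau(m_*-E_HX),\qquad H\in\mathscr P.\tag{3}$$
Let $\mathscr P^+$ consist of the laws in $\mathscr P$ that stochastically dominate $G$, and put $D_H(b)=E_H[\Lambda(X);X\ge b]$.

**Lemma 1** Let $H\in\mathscr P$.

(a) Some member of $\mathscr P^+$ stochastically dominates $H$.

(b) $E_H\Lambda(X)\le C_0:=2(\eta+\log2)$.

(c) If $E_Ge^f<\infty$, $b<x_G$ and $0<\varepsilon<1$, then
$$E_H[f;X<b]+(1-\varepsilon)D_H(b)\le\eta+\log\big(E_Ge^f+\varepsilon^{-1}e^{-\varepsilon\Lambda(b)}\big).$$

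*Proof.* Let $G^{-1}$ be the quantile function. The density $\ell=(dH/dG)\circ G^{-1}$ on $(0,1)$ has image $H$ under $G^{-1}$, and $\int\ell\log\ell=R(H\|G)$. Its nondecreasing rearrangement $\ell^*$ has the same entropy and satisfies $\int_0^u\ell^*\le\min(u,\int_0^u\ell)$. The image of $\ell^*$ therefore dominates both $G$ and $H$. It lies in $\mathscr P$ because a map cannot increase divergence. This proves (a).

Under $G$, the variable $\Lambda(X)$ is stochastically smaller than a standard exponential variable. Hence
$$E_Ge^{(1-\varepsilon)\Lambda(X)}\le\varepsilon^{-1},\qquad E_G[e^{(1-\varepsilon)\Lambda(X)};X\ge b]\le\varepsilon^{-1}e^{-\varepsilon\Lambda(b)}.\tag{4}$$
Apply (2) to $\Lambda/2$ for (b), and to $f1_{\{x<b\}}+(1-\varepsilon)\Lambda1_{\{x\ge b\}}$ for (c). □

By (a), the supremum in (1) may be restricted to $\mathscr P^+$. On that set, each moment of $X^-$ is bounded by its value under $G$.

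Suppose now that $\gamma>0$, and fix $0<\theta'<\gamma/2$. Then $e^{2\theta'x}\le C+\Lambda(x)$, so Lemma 1(b) bounds $E_H[X^2e^{\theta'X^+}]$ on $\mathscr P^+$. Taylor's formula, (3) and Lemma 1(a) give
$$\sup_{H\in\mathscr P}\psi_H(\theta)\le\theta m_*+C\theta^2,\qquad0\le\theta\le\theta'.\tag{5}$$
Thus $\inf_{\mathscr P}\bar I_H\ge\theta\Delta-C\theta^2$, which is positive for small $\theta$.

If $\gamma=0$, choose $x_k\ge k^2$ with $\eta\le\Lambda(x_k)\le e^{x_k/k}$ for $k\geq1$, and put $p_k=\eta2^{-k}/\Lambda(x_k)$. By convexity of $R$, the law
$$H=\Big(1-\sum_kp_k\Big)G+\sum_kp_k\,G(\cdot\mid X\ge x_k)$$
is feasible. For $\theta>0$ we have $E_He^{\theta X}\ge p_ke^{\theta x_k}\to\infty$, so $\psi_H(\theta)=\infty$. For $\theta\le0$, Jensen's inequality and (3) give $\theta a-\psi_H(\theta)\le0$. Hence $I_H(a)=0$. □

## 3 THE MAIN RESULT

### 3.1 An Exact Asymptotic Characterization

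The statement requires two constructions. The properties asserted here are verified in Sections 3.3 and 3.4.

First suppose that $\gamma>0$, and let
$$dH_{\theta,\beta}\propto\exp(\beta e^{\theta x})\,dG.$$
For $0<\theta<\gamma$ there is a unique $\beta(\theta)>0$ for which $H_\theta:=H_{\theta,\beta(\theta)}$ has divergence $\eta$ from $G$. Put $M(\theta)=E_{H_\theta}e^{\theta X}$. Let $m(\theta)$ and $v(\theta)^2$ be the mean and variance of the tilted law $e^{\theta x}dH_\theta/M(\theta)$. The function $m$ is increasing, and we set
$$a_c=\lim_{\theta\uparrow\gamma}m(\theta),\qquad B_n(\theta)=\frac{M(\theta)^ne^{-n\theta a}}{\theta v(\theta)\sqrt{2\pi n}}.$$
If $G$ is a lattice law with maximal span $h$, we include in $B_n(\theta)$ the extra factor $\theta he^{-\theta d_n}/(1-e^{-\theta h})$. Here $na+d_n$ is the first point at or above $na$ in the lattice that carries $S_n$.

Second, suppose that $\psi$ is finite on $[0,\infty)$. Fix a smooth nondecreasing function $\chi$ that equals $e^y$ for $y\le1$ and is constant for large $y$. Define
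$$\Psi(\theta)=\log\sup_{H\in\mathscr P}E_H\chi(\theta X).$$
This function is smooth on some interval $[0,\theta_0]$, and $\Psi(\theta)=m_*\theta+\sigma^2\theta^2/2+O(\theta^3)$. We take $\theta_0$ so small that $\Psi''>0$ and $\Psi'<a$ on that interval.

Finally, with $\xi$ a standard normal variable, put
$$K(s,w)=E[e^{-s(\xi-w)};\xi\ge w],\qquad K(s)=\sup_{w\in\mathbb R}K(s,w),\qquad\kappa_\alpha=\max_{\mu\le m\le m_*}\frac{\eta-I(m)}{(a-m)^\alpha}.$$

**Theorem 2** Under the assumptions of Section 2, the following hold as $n\to\infty$.

**(i)** Suppose that $\gamma>0$ and $a<a_c$. The latter is automatic if $\gamma=\infty$, in particular if $G$ is bounded above. Then $m(\theta)=a$ has a unique root $\theta\in(0,\gamma)$, and
$$V_n\sim P_{H_\theta}(A_n)\sim B_n(\theta).$$
Moreover, any feasible laws $H_n$ with $P_{H_n}(A_n)\sim V_n$ satisfy $nR(H_n\|H_\theta)\to0$.

**(ii)** Suppose that $\Lambda(x)\sim\lambda e^{\gamma x}$ with $\lambda,\gamma\in(0,\infty)$, and that $R(H_{\gamma,\beta}\|G)=\eta$ for some $\beta\in(0,\lambda)$. Extend the definitions above to $\theta=\gamma$ using this $\beta$. Then
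$$V_n\sim B_n(\gamma)\ \text{ if }a=a_c,\qquad V_n\sim\frac{\beta}{e\lambda}B_n(\gamma)\ \text{ if }a>a_c.$$

**(iii)** Suppose that $\log\Lambda(x)=q(x)+o(1)$, where $q'$ is continuous and regularly varying with index $\rho-1$ for some $\rho\in[0,1)$, and $xq'(x)\to\infty$. Let $\theta_n$ minimize
$$F_n(\theta)=q\big(n(a-\Psi'(\theta))\big)+n\big(\theta\Psi'(\theta)-\Psi(\theta)\big)$$
over $[0,\theta_0]$. Then $\theta_n\sim q'(n\Delta)$ and
$$V_n\sim\frac{\tau}{e\theta_n}\,K(\sigma\theta_n\sqrt n)\,e^{-F_n(\theta_n)}.$$

**(iv)** Suppose that $\Lambda$ is regularly varying with index $\alpha\ge1$ and that $\Lambda(x)/x\to\infty$. Then
$$V_n\sim\kappa_\alpha\,\frac{n}{\Lambda(n)}.$$

**(v)** Suppose that $\Lambda(x)/x\to\lambda\in(0,\infty)$. Then
$$V_n\to1-e^{-\kappa_1/\lambda}.$$

Parts (i) and (ii) sharpen the logarithmic theorem where its exponent is positive. Parts (iii)–(v) concern baselines to which, by Theorem 1, it does not apply. The five cases are not exhaustive. For instance, they omit $\log\Lambda(x)=x/\log x$.

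### 3.2 Auxiliary Estimates

The lower bounds that involve a jump use the mixture $H=(1-p)H'+p\,G(\cdot\mid X\ge x)$. By convexity, and by considering the event that exactly one step comes from the second component,
$$R(H\|G)\le R(H'\|G)+p\Lambda(x),\qquad P_H(A_n)\ge np(1-p)^{n-1}P_{H'}(S_{n-1}\ge na-x).\tag{6}$$

We also need two classical limit theorems for laws that vary with $n$. Write $g_\theta(z)=e^{-\theta z}1_{\{z\ge0\}}$.

**Lemma 2** Let $\nu_n$ have means $m_n$, variances $v_n^2$ and bounded third absolute moments. Suppose that $\nu_n$ converges weakly to a law $\nu$ with variance $v^2>0$. Let $k=k_n\sim n$.

(a) If $\nu$ is nonlattice and $\theta>0$ is fixed, then uniformly in $y$,
$$\theta v\sqrt{2\pi n}\,E_{\nu_n}g_\theta(S_k-y)=\exp\Big(-\frac{(y-km_n)^2}{2nv^2}\Big)+o(1).$$
If $\nu$ has maximal span $h$ and all $\nu_n$ are carried by its lattice, the same holds for $y$ in the lattice of $S_k$, with the leading $\theta$ replaced by $(1-e^{-\theta h})/h$.

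(b) Uniformly in $\theta>0$ and $w$,
$$E_{\nu_n}g_\theta(S_k-km_n-wv_n\sqrt k)=K(\theta v_n\sqrt k,w)+O(n^{-1/2}).$$

*Proof.* We follow the Fourier argument of Stone (1965). The centered characteristic functions $\varphi_n$ converge uniformly on compact sets. The moment bound gives $\varphi_n(t/\sqrt n)^k\to e^{-v^2t^2/2}$. It also gives $|\varphi_n(t)|\le e^{-v^2t^2/4}$ on a fixed neighborhood of $0$, for large $n$. If $\nu$ is nonlattice, then $|\varphi_n|$ is eventually bounded away from $1$ on each compact set that excludes $0$.

Let $g$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence give, uniformly in $y$,
$$v\sqrt{2\pi n}\,E_{\nu_n}g(S_k-y)=e^{-(y-km_n)^2/(2nv^2)}\int g+o(1).$$
The function $g_\theta$ lies between two such functions whose integrals are arbitrarily close (Graham and Vaaler 1981). This proves the nonlattice statement. In the lattice case, inversion over $[-\pi/h,\pi/h]$ gives the corresponding estimate for point masses, and we sum a geometric series.

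Part (b) follows from the Berry-Esseen theorem, since $g_\theta$ has total variation $2$. □

We record the properties of $K$ that we need:
$$\frac{c}{1+s}\le K(s,0)\le K(s)\le\min\Big(1,\frac1{s\sqrt{2\pi}}\Big),\qquad K(s')\le\max(1,s/s')K(s).\tag{7}$$
Also $K(0)=1$, and $K(s,0)\sim1/(s\sqrt{2\pi})$ as $s\to\infty$. Only the last inequality in (7) needs comment. Clearly $K$ is nonincreasing. Further, $sK(s)$ is the maximum of the density of $\xi-Y/s$, where $Y$ is an independent standard exponential variable. For $s'<s$, the variable $Y/s'$ is distributed as $Y/s$ plus an independent term. Hence $sK(s)$ is nondecreasing.

### 3.3 Proof of Parts (i) and (ii)

*The family $H_\theta$.* For $\theta<\gamma$ and any $\beta>0$ we have $\beta e^{\theta x}\le C+\Lambda(x)/2$. So $H_{\theta,\beta}$ exists by (4), and its divergence is smooth in $(\theta,\beta)$. The divergence starts at $0$ and has $\beta$-derivative $\beta\operatorname{Var}_{H_{\theta,\beta}}(e^{\theta X})>0$. As $\beta\to\infty$ we have $H_{\theta,\beta}[a,\infty)\to1$, so the divergence has limit at least $\Lambda(a)\ge I(a)>\eta$. Thus $\beta(\theta)$ exists, is unique and is smooth.

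Write $M_H=E_He^{\theta X}$ and $d\tilde H=e^{\theta x}dH/M_H$. For $H\in\mathscr P$, identity (2) and a change of measure give
$$0\le R(H\|H_\theta)\le\beta(\theta)\,(M(\theta)-M_H),\tag{8}$$
$$P_H(A_n)=M_H^ne^{-n\theta a}E_{\tilde H}g_\theta(S_n-na).\tag{9}$$
By (8), $\log M=\sup_{\mathscr P}\psi_H$. At each $\theta$ this function is touched from below by the strictly convex function $\psi_{H_\theta}$. So it is strictly convex, with derivative $m$. From (5) and $\log M\ge\psi$ we get $m(0+)\le m_*<a$, and also $a_c=x_G$ when $\gamma=\infty$. This proves the assertions about the root in (i).

*Part (i).* Write $M=M(\theta)$ and $B_n=B_n(\theta)$. Lemma 2(a) and (9) give $P_{H_\theta}(A_n)\sim B_n$.

Now take any feasible $H_n$ with $P_{H_n}(A_n)\ge cB_n$. Since $g_\theta\le1$, (9) yields $(M_{H_n}/M)^n\ge c/\sqrt n$. By (8),
$$M-M_{H_n}=O(n^{-1}\log n),\qquad R(H_n\|H_\theta)=O(n^{-1}\log n).\tag{10}$$
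Pinsker's inequality shows that $H_n\to H_\theta$ in total variation, and therefore $\tilde H_n\to\tilde H_\theta$ weakly. The third absolute moments of $\tilde H_n$ are bounded by Lemma 1(b), because $|x|^3e^{\theta x}\le C+\Lambda(x)$. In the lattice case, $H_n\ll G$ is carried by the lattice of $G$. Lemma 2(a) now gives
$$P_{H_n}(A_n)\le(1+o(1))(M_{H_n}/M)^nB_n.$$
Since $M_{H_n}\le M$, we get $V_n\sim B_n$. If $P_{H_n}(A_n)\sim V_n$, the same bound forces $n(M-M_{H_n})\to0$, and (8) finishes the proof. □

*Part (ii), lower bound.* The tail assumption makes $G$ nonlattice. By (4) and dominated convergence, the divergence of $H_{\theta,\beta'}$ and its tilted moments are continuous on $(0,\gamma]\times(0,\lambda)$. The divergence is strictly increasing in $\beta'$. Hence $\beta(\theta)\to\beta$ as $\theta\uparrow\gamma$, and $a_c=m(\gamma)$.

From now on $M$, $v$ and $B_n$ are evaluated at $\theta=\gamma$, where (8)–(10) remain valid. If $a=a_c$, then $P_{H_\gamma}(A_n)\sim B_n$ as before.

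If $a>a_c$, put $\delta=\beta M/n$, and let $H'=H_{\gamma,\beta_n}$ have divergence $\eta-\delta$. Along the family $H_{\gamma,\beta'}$, the derivative of the divergence with respect to $Ee^{\gamma X}$ is $\beta'$. Thus
$$M_{H'}=M\big(1-n^{-1}+O(n^{-2})\big).$$
The mean $m_n$ of $\tilde H'$ tends to $a_c$. Use (6) with $x=na-(n-1)m_n\sim n(a-a_c)$ and $p=\delta/\Lambda(x)$. The mixture is feasible, and Lemma 2(a) gives
$$V_n\ge(1+o(1))\,\frac{\beta M}{\lambda e^{\gamma x}}\cdot\frac{e^{-1}M^{n-1}e^{-\gamma(na-x)}}{\gamma v\sqrt{2\pi n}}=(1+o(1))\frac{\beta}{e\lambda}B_n.$$

*Part (ii), upper bound.* Take feasible $H_n$ with $P_{H_n}(A_n)\sim V_n$. By the lower bound, (10) holds. Fix $r\in(1,\lambda/\beta)$ and put
$$b=\log^2n,\quad M_0=E_{H_n}[e^{\gamma X};X<b],\quad M_1=E_{H_n}[e^{\gamma X};X\ge b],\quad u=nM_1/M_0.$$
Lemma 1(c), with $f=\beta e^{\gamma x}$ and $(1-\varepsilon)\lambda>r\beta$, gives $M_0+rM_1\le M+o(1/n)$. Together with (10), this implies
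$$u=O(\log n),\qquad M_0^n\le(1+o(1))M^ne^{-ru}.\tag{11}$$

The laws $d\nu_n=e^{\gamma x}1_{\{x<b\}}dH_n/M_0$ converge weakly to $\tilde H_\gamma$. To bound their third moments, let $\omega=(\lambda-\beta)/2$ and $f(x)=\omega e^{\gamma x}(x^+/b)^31_{\{x<b\}}$. Apply (2) with $H_\gamma$ in place of $G$, and use $e^f-1\le fe^f$:
$$E_{H_n}f\le R(H_n\|H_\gamma)+E_{H_\gamma}\big[f\exp(\omega e^{\gamma X})\big]=O(b^{-3}).$$
The last step uses (10) and $\beta+\omega<\lambda$. Since $|x|^3e^{\gamma x}$ is bounded for $x<0$, Lemma 2 applies to $\nu_n$. Let $m_n\to a_c$ now denote the means of $\nu_n$.

Let $S'$ and $T$ be independent random walks with step laws $\nu_n$ and $e^{\gamma x}1_{\{x\ge b\}}dH_n/M_1$. (If $M_1=0$, only $T_0=0$ is needed.) Splitting according to the number of steps of size at least $b$,
$$P_{H_n}(A_n)\le e^{-n\gamma a}M_0^n\sum_{k=0}^n\frac{u^k}{k!}\,Eg_\gamma(S'_{n-k}+T_k-na).$$
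Let $N$ be an independent Poisson variable with mean $u$. By (11), $P(N>n^{1/4})=o(n^{-1/2})$. Lemma 2(a) applies uniformly to the terms with $k\le n^{1/4}$, since it holds along every such sequence. With $W=\{t:|t-n(a-m_n)|\le n^{3/5}\}$, we obtain
$$P_{H_n}(A_n)/B_n\le e^{-(r-1)u}P(T_N\in W)+o(1).\tag{12}$$
This settles the case $a=a_c$.

Let $a>a_c$. Write $T_N=T'+T''$, where $T''$ collects the steps of size at least $n^{2/3}$. These are independent compound Poisson sums, and the number of terms in $T''$ has some mean $z\le u$. With probability $1-o(1)$ we have $T'\le n^{11/12}<\min W$.

Condition on such a value of $T'$ and on the i.i.d. sequence from which the terms of $T''$ are taken. Each of these terms exceeds the length of $W$. So at most one value $j$ of the number of terms puts $T_N$ in $W$, and $j\ge1$. Up to $o(1)$, the right side of (12) is therefore at most
$$\max_{j\ge1}\frac{e^{-rz}z^j}{j!}\le\max_{j\ge1}\frac{j^je^{-j}}{r^jj!}=\frac1{er},$$
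because $j^je^{-j}/j!$ decreases in $j$. Let $r\uparrow\lambda/\beta$. □

### 3.4 Proof of Part (iii)

We use standard properties of regular variation (Bingham, Goldie, and Teugels 1987, Section 1.5). These are uniform convergence, Karamata's theorem, and the fact that a locally bounded function of positive index is asymptotic to its running supremum. In particular, $q$ has index $\rho$ and $xq'(x)/q(x)\to\rho$. Also $q(x)/\log x\to\infty$, so $\Lambda$ grows faster than every power and $\psi$ is finite on $[0,\infty)$.

*Step 1: the function $\Psi$.* For real $\theta$ put
$$f_\theta(x)=x\int_0^1\chi'(s\theta x)\,ds,\qquad\text{so that}\qquad\chi(\theta x)=1+\theta f_\theta(x).$$
We have $f_\theta(x)\le Cx^+$ and $|\partial_\theta^kf_\theta(x)|\le C_k|x|^{k+1}$. Hence $Z(t,\theta)=\log E_Ge^{tf_\theta}$ is smooth on $(0,\infty)\times\mathbb R$, and $Z(t,0)=\psi(t)$.

The law $G^{tf_\theta}$ has divergence $tZ_t-Z$, whose $t$-derivative at $(\tau,0)$ is $\tau\sigma^2>0$. So the equation $tZ_t-Z=\eta'$ has a smooth solution $t=t(\theta,\eta')$ near $(0,\eta)$, with $t(0,\eta)=\tau$. By (2), this law maximizes $E_Hf_\theta$ over the ball of radius $\eta'$, and the maximum is $(\eta'+Z)/t$.

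Let $\Psi(\theta,\eta')$ denote $\Psi$ at radius $\eta'$. Then $e^\Psi=1+\theta(\eta'+Z)/t$, which is smooth. This expression is stationary in $t$, so
$$\partial_{\eta'}e^\Psi=\theta/t,\qquad\partial_\theta e^\Psi=E_{G^{tf_\theta}}[X\chi'(\theta X)].\tag{13}$$
In the same way, the value and the $\theta$-derivative of $(\eta+Z)/t$ at $\theta=0$ are $m_*$ and $E_{G_\tau}X^2/2$. This gives $\Psi'(0)=m_*$ and $\Psi''(0)=\sigma^2$.

Put $x_n(\theta)=n(a-\Psi'(\theta))$. Then
$$F_n'(\theta)=n\Psi''(\theta)\big[\theta-q'(x_n(\theta))\big].$$
Here $q'(x_n(\theta))$ is positive and tends to $0$ uniformly. So for large $n$ the minimizer is interior, and $\theta_n=q'(x_n(\theta_n))\to0$. It follows that $\theta_n\sim q'(n\Delta)$ and $n\theta_n\to\infty$.

Write $Q=q(n\Delta)$, $J_n=F_n(\theta_n)$ and $s_n=\sigma\theta_n\sqrt n$. Let $U_n$ be the claimed equivalent of $V_n$. We have $J_n\le F_n(0)=Q$ and $\log n=o(Q)$. Thus (7) gives, for every $c>0$,
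$$e^{-(1+c)Q}=o(U_n),\qquad ne^{-J_n-cn\theta_n}=o(U_n),\qquad n^{-1/2}=o(K(s_n)).\tag{14}$$

*Step 2: truncated exponential moments.* Fix $\varepsilon\in(0,1/4)$, and fix $\zeta\in(0,1/2)$ with $\zeta^{\rho-1}>5$. Put $b=\zeta n\Delta$ and $\bar\theta=2Q/(n\Delta)$. The function $x/q(x)$ has positive index. So for a fixed large $x_0$ and all large $n$, we have $\bar\theta x\le q(x)/2$ on $[x_0,b]$. Hence $e^{\bar\theta x}\le C\Lambda(x)^{1/2}$ there.

For $H\in\mathscr P^+$ and $0<\theta\le\bar\theta$, put $L_H(\theta)=E_H[e^{\theta X};X<b]$ and $D=D_H(b)$. Lemma 1(b) gives, uniformly,
$$E_H[|X|^3e^{\theta X^+};X<b]\le C,\qquad E_H[e^{\theta X};1/\theta<X<b]\le C\Lambda(1/\bar\theta)^{-1/2}=o(1/n).\tag{15}$$
The last step holds because $1/\bar\theta$ exceeds a positive power of $n$. Consequently $L_H(\theta)\to1$ uniformly, and
$$L_H(\theta)\le1+\theta E_H[f_\theta;X<b]+o(1/n).$$
Lemma 1(c) with $f=tf_\theta$ and $t=t(\theta,\eta)$ bounds the right side by $e^{\Psi(\theta)}-(1-\varepsilon)\theta D/t+o(1/n)$. Therefore, uniformly,
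$$\log L_H(\theta)\le\Psi(\theta)-(1-2\varepsilon)\theta D/\tau+o(1/n).\tag{16}$$

*Step 3: reduction to one jump.* Let $\theta_\pm=(1\pm\varepsilon)\theta_n$, so that $\theta_+\le\bar\theta$ for large $n$. Choose $\varepsilon'\in(0,1/2)$ such that, for large $n$, we have $\theta_-\le q'\le\theta_+$ on the window
$$W=[(1-\varepsilon')n\Delta,(1+\varepsilon')n\Delta].$$
Call a step large if it is at least $b$. We claim that, uniformly on $\mathscr P^+$ and up to probability $o(U_n)$, the event $A_n$ occurs with exactly one large step, which lies in $W$.

A step to the right of $W$ occurs with probability at most
$$nC_0/\Lambda((1+\varepsilon')n\Delta)\le Cne^{-Q-cn\theta_n}.$$
For a sufficiently large fixed $k_0$, the probability of $k_0$ or more large steps is at most $(nC_0/\Lambda(b))^{k_0}\le e^{-2Q}$. Both bounds are $o(U_n)$ by (14).

Suppose there are $j<k_0$ large steps, with values $n\Delta z_1,\ldots,n\Delta z_j$. By Chernoff's bound and (16) at $\bar\theta$, the probability that the other steps are below $b$ and complete the event is at most
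$$\exp\Big(-2Q\big(1-\textstyle\sum_iz_i\big)^++o(Q)\Big).$$
Also $\Lambda(n\Delta z)\ge\exp(Q\min(z,1)^\rho-o(Q))$, uniformly for $z\ge\zeta$. The measure $\Lambda\,dH$ has mass at most $C_0$. Hence any set of such configurations contributes at most $(nC_0)^j\exp(-Q\inf\Gamma+o(Q))$, where the infimum is over that set and
$$\Gamma(z)=\sum_i\min(z_i,1)^\rho+2\Big(1-\sum_iz_i\Big)^+.$$
In each unwanted case, $\Gamma$ exceeds $1$ by a fixed amount:

- If $j=0$, then $\Gamma=2$.
- If $j=1$ and $z_1\le1-\varepsilon'$, then $\Gamma\ge2-z_1\ge1+\varepsilon'$.
- If $j\ge2$ and some $z_i\ge1$, then $\Gamma\ge1+\zeta^\rho$.
- If $j\ge2$ and all $z_i<1$, then $\Gamma\ge\sum_i(z_i^\rho-z_i)+\max(1,\sum_iz_i)$. Here either some $z_i$ lies in $[\zeta,3/4]$ or $\sum_iz_i\ge3/2$.

The claim now follows from (14).

*Step 4: the upper bound.* To each $x\in W$ assign a value $\theta\in[\theta_-,\theta_+]$ as follows. Take $\theta_-$ if $x>x_n(\theta_-)$, take $\theta_+$ if $x<x_n(\theta_+)$, and otherwise solve $x_n(\theta)=x$. The points $x_n(\theta_\pm)$ lie in $W$ for large $n$. On $W$, the function $q(x)-\theta_-x$ is nondecreasing and $q(x)-\theta_+x$ is nonincreasing. So in all three cases,
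$$q(x)+\theta(na-x)-n\Psi(\theta)\ge F_n(\theta)\ge J_n.$$
Tilt the other $n-1$ steps to $d\nu=e^{\theta y}1_{\{y<b\}}dH(y)/L_H(\theta)$, and integrate over $x$ against $\Lambda\,dH$. The one-jump contribution is then at most
$$(1+o(1))\,e^{-J_n}\sup_{\theta_-\le\theta\le\theta_+}\Big\{nD\,\big(L_H(\theta)e^{-\Psi(\theta)}\big)^{n-1}\sup_yE_\nu g_\theta(S_{n-1}-y)\Big\}.\tag{17}$$

Consider any sequence $H_n\in\mathscr P^+$ and any choices of $\theta\in[\theta_-,\theta_+]$. By passing to a subsequence, we may assume that $E_{H_n}X\to m\in[\mu,m_*]$.

If $m<m_*$, then (15) gives $L_{H_n}(\theta)\le1+\theta E_{H_n}X+C\theta^2$. So (17) is at most $Cne^{-J_n-cn\theta_n}=o(U_n)$.

If $m=m_*$, then (3) shows that $H_n\to G_\tau$ in total variation. The tilted laws $\nu$ then converge weakly to $G_\tau$, and their third absolute moments are bounded by (15). Lemma 2(b), (7) and (14) bound the supremum over $y$ by $(1+o(1))K(s_n)/(1-\varepsilon)$. By (16) and the inequality $ze^{-z}\le1/e$,
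$$nD\,\big(L_{H_n}(\theta)e^{-\Psi(\theta)}\big)^{n-1}\le\frac{(1+o(1))\,\tau}{e(1-2\varepsilon)(1-\varepsilon)\theta_n}.$$
Letting $\varepsilon\downarrow0$, we conclude that $\limsup V_n/U_n\le1$.

*Step 5: the lower bound.* Take $\theta=\theta_n$ and $\delta=\tau/(n\theta)\to0$. Let $H'$ be the maximizing law of Step 1 at radius $\eta-\delta$. Its density with respect to $G$ is at most $Ce^{Cx^+}$, so
$$E_{H'}[1+X;X>1/\theta]\le Ce^{-1/\theta}=o(1/n).$$
Put $L=E_{H'}[e^{\theta X};X\le1/\theta]$. The laws $d\nu_n=e^{\theta x}1_{\{x\le1/\theta\}}dH'/L$ converge to $G_\tau$ and have bounded third absolute moments. Let $m_n$ and $v_n^2$ be their means and variances. By (13) and the smoothness of $\Psi$,
$$\log L=\Psi(\theta)-\frac{1+o(1)}n,\qquad m_n=\Psi'(\theta)+O(\delta).$$

It suffices to work along a subsequence on which $s_n\to s\in[0,\infty]$. Fix $w\in\mathbb R$, with $w=0$ if $s=\infty$, and put
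$$x=na-(n-1)m_n-wv_n\sqrt{n-1}.$$
Then $x-x_n(\theta)=O(1/\theta)=o(n)$. Since $q'\sim\theta$ uniformly between these two points,
$$q(x)+\theta(na-x)-n\Psi(\theta)=J_n+o(1).$$
Apply (6) with $p=\delta/\Lambda(x)$, for which $np\to0$. Restrict the remaining steps to $(-\infty,1/\theta]$ and tilt them to $\nu_n$. Lemma 2(b) gives
$$V_n\ge(1+o(1))\frac{\tau}{e\theta_n}e^{-J_n}\big[K(s_n',w)+O(n^{-1/2})\big],$$
where $s_n'=\theta v_n\sqrt{n-1}\sim s_n$.

If $s=\infty$, the bracket is asymptotic to $K(s_n)$. If $s<\infty$, it tends to $K(s,w)$, while $\limsup K(s_n)\le K(s)$ by (7). In that case we take the supremum over $w$. Either way, $\liminf V_n/U_n\ge1$. □

### 3.5 Proof of Parts (iv) and (v)

*Lower bounds.* Fix $m\in[\mu,m_*)$ and $\varepsilon>0$. In (6), let $H'=G_t$ have mean $m$, and take
$$x=n(a-m+\varepsilon),\qquad p=(\eta-I(m))/\Lambda(x).$$
The mixture is feasible. Given that exactly $k$ steps come from its second component, with $k\ge1$ fixed, $A_n$ has probability tending to $1$ by the law of large numbers.

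In case (iv) we have $np\to0$, and so
$$\liminf\frac{\Lambda(n)}nV_n\ge\frac{\eta-I(m)}{(a-m+\varepsilon)^\alpha}.$$
In case (v) the number of such steps has a Poisson limit, and so
$$\liminf V_n\ge1-\exp\Big(-\frac{\eta-I(m)}{\lambda(a-m+\varepsilon)}\Big).$$
Let $\varepsilon\downarrow0$ and optimize over $m$.

*Division of the entropy.* Let $H_n\in\mathscr P^+$ and $b=b_n\to\infty$. The sequences $m_n=E_{H_n}[X;X<b]$ and $D_{H_n}(b)$ are bounded. For the upper bounds we may therefore assume that they converge, say to $m$ and $D$. Put $\bar m=\max(m,\mu)$.

Apply Lemma 1(c) with $f(x)=tx$ and $t\ge0$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives $tm+D\le\eta+\psi(t)$. Optimizing over $t$,
$$\bar m\in[\mu,m_*],\qquad D\le\eta-I(\bar m)\le\kappa_\alpha(a-\bar m)^\alpha.\tag{18}$$
We write $T_n=\sum_{i\le n}X_i1_{\{X_i<b\}}$.

*Upper bound in (iv).* Put $w_n=n/\Lambda(n)\to0$. Fix $0<\varepsilon<\min(1,\Delta/4)$ and take $b=\zeta n$ with $\zeta=\varepsilon/(4\alpha)$. For large $n$, the event $A_n$ implies one of three things: $T_n\ge n(m_n+\varepsilon)$, or two steps are at least $b$, or some step is at least $n(a-\bar m-2\varepsilon)$.

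For the first, Lemma 1(b) gives, with $x_0$ large and fixed,
$$E_{H_n}[X^2;X<b]\le C+C_0\sup_{x_0\le x\le n}\frac{x^2}{\Lambda(x)}.$$
This is $O(nw_n)$ if $\alpha<2$, and $n^{o(1)}$ if $\alpha\ge2$. In both cases it is $O(nw_n^{1/(2\alpha)})$. For i.i.d. variables $Y_i\le b$, Bennett's inequality (Boucheron, Lugosi, and Massart 2013, Theorem 2.9) implies
$$P\Big(\sum_{i\le n}(Y_i-EY_i)\ge y\Big)\le\Big(\frac{enEY_1^2}{by}\Big)^{y/b}.$$
Take $y=n\varepsilon$, so that $y/b=4\alpha$. The first possibility then has probability $O(w_n^2)$.

The second has probability at most $(nC_0/\Lambda(b))^2=O(w_n^2)$. By (18), the third has probability at most
$$\frac{nD_{H_n}(b)}{\Lambda(n(a-\bar m-2\varepsilon))}\le\big(\kappa_\alpha(1-2\varepsilon/\Delta)^{-\alpha}+o(1)\big)w_n.$$
Let $\varepsilon\downarrow0$. □

*Upper bound in (v).* Here, and only here, we use the sharp form of Feige's inequality (Fu et al. 2026, Theorem 1.1; see Milojević and Sudakov 2026, Theorem 2, for a self-contained proof). It states that if $Y_1,\ldots,Y_n$ are independent and nonnegative, with means at most $y>0$, then
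$$P(Y_1+\cdots+Y_n\ge z)\le1-(1-y/z)^n\qquad\text{for }z\ge(n+1)y.\tag{19}$$

We first show that $\kappa_1<\lambda$. The concave function $ta-\psi(t)$ vanishes at $0$ and exceeds $\eta$ at $\tau$. So it equals $\eta$ at a unique $t_1\in(0,\tau)$. For every $m'$ we have $\eta-I(m')\le t_1(a-m')$, with equality at $m'=\psi'(t_1)\in(\mu,m_*)$. Thus
$$\kappa_1=t_1,\qquad\kappa_1a-\psi(\kappa_1)=\eta.\tag{20}$$
Since $\Lambda(x)\ge\tau x-\psi(\tau)$, we get $\kappa_1<\tau\le\lambda$.

Take $b=n^{1/4}$. By Chebyshev's inequality, $T_n\le n(\bar m+\varepsilon)$ with probability $1-o(1)$. For large $n$, the variables $Y_i=X_i1_{\{X_i\ge b\}}$ have means at most $y=D/\lambda+\varepsilon$. By (18) with $\alpha=1$, we have $y<a-\bar m-\varepsilon$ when $\varepsilon$ is small. So (19) applies with $z=n(a-\bar m-\varepsilon)$, and
$$\limsup P_{H_n}(A_n)\le1-\exp\Big(-\frac{D/\lambda+\varepsilon}{a-\bar m-\varepsilon}\Big).$$
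Let $\varepsilon\downarrow0$ and use (18) once more. □

## 4 EXAMPLES

As a benchmark, drop the i.i.d. constraint and give the joint law the tolerance $n\eta$. By the two-point form of the optimizer (Blanchet, Dolan, and Lam 2014, Section 2.1), the optimal value $z_n$ satisfies $-z_n\log P_G(A_n)=n\eta+O(1)$. Hence $z_n\to\eta/I(a)$. The examples show that the gain from the i.i.d. constraint depends strongly on the tail of the baseline.

**Finite support.** Part (i) applies. By (8), $H_\theta$ is the unique minimizer of $I_H(a)$ over $\mathscr P$. It is therefore the law that the Frank-Wolfe procedure of Blanchet, Dolan, and Lam (2014) approximates. Theorem 2 shows that this law solves the non-convex problem (1) with vanishing relative error.

**Gumbel.** Let $G[x,\infty)=\exp(-e^x)$, so that $\lambda=\gamma=1$. Under $H_{1,\beta}$ the variable $e^X$ is exponential with mean $M=1/(1-\beta)$, and the constraint reads $M-1-\log M=\eta$. After tilting, $e^X$ is gamma with shape $2$. Hence $a_c=1-\gamma_E+\log M$, where $\gamma_E$ is Euler's constant. For $a>a_c$, part (ii) gives
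$$V_n\sim\frac{M-1}{eM}\cdot\frac{M^ne^{-na}}{\sqrt{2\pi n(\pi^2/6-1)}}.$$

**An intermediate tail.** Let $\Lambda(x)\sim\exp(x^\rho)$ with $0<\rho<1/2$. Then $n\theta_n^2\to0$, so $K(s_n)\to1$ and $F_n(\theta_n)=(n\Delta)^\rho+o(1)$. Part (iii) reduces to
$$V_n\sim\frac{\tau}{e\rho}(n\Delta)^{1-\rho}\exp\big(-(n\Delta)^\rho\big).$$

**Gaussian.** Let $G$ be standard normal and $\eta<a^2/2$. Then $\Lambda(x)\sim x^2/2$, and the maximum defining $\kappa_2$ is attained at $m=2\eta/a$. Part (iv) gives
$$V_n\sim\frac{2\eta}{(a^2-2\eta)\,n}.$$
The nearly optimal laws of Section 3.5 shift the mean only to $2\eta/a$, although $\sqrt{2\eta}$ is feasible. They spend the remaining entropy on a jump of order $n$.

**Poisson.** Here $\Lambda(x)\sim x\log x$, so part (iv) gives $V_n\sim\kappa_1/\log n$. The derivation of (20) does not use the tail assumption, so $\kappa_1$ is the smallest positive root of $ta-\psi(t)=\eta$.

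**Exponential.** For the standard exponential law, part (v) gives $V_n\to1-e^{-\kappa_1}$, where $\kappa_1$ is the smaller root of $ta+\log(1-t)=\eta$. For $a=2$ and $\eta=0.05$ the limit is about $0.050$, against about $0.163$ without the i.i.d. constraint. Thus the worst-case probability stays bounded away from zero, even though $P_H(A_n)\to0$ for each fixed feasible $H$.
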